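# A Computational Glass Ceiling for Embedding-Based Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

An embedding-based classifier with $K$ labels and $D$ features replaces the $KD$ weights of a linear model by $d(K+D)$ weights, so it ought to need far fewer examples. Guo et al. (2019) found that such classifiers overfit, and proposed regularization as the remedy. We show that in the worst case there is no efficient remedy, assuming that sparse learning with errors is hard. For any polynomial relation between $K$ and $D$, we construct distributions on which a linear embedding of dimension $O(\log K)$ is perfectly accurate and $\tilde O(K+D)$ examples suffice for learning. Yet every polynomial-time learner given $KD^{1-\varepsilon}$ examples has precision@1 at most $\varepsilon$, whatever its architecture, loss or regularizer. The exponent is tight, since linear programming ignores the embedding and succeeds with $\tilde O(KD)$ examples. We also obtain a smaller polynomial gap from the hardness of noisy 3-XOR.

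## 1 Introduction

We study how many examples are needed to train a classifier when the number of labels $K$ and the number of features $D$ are both very large. A linear model keeps a separate weight vector for every label, and in general needs about $D$ examples per label. Extreme classification datasets often supply only a handful. Embedding-based methods address this shortage by scoring all labels against one representation $\phi(\mathbf x)\in\mathbb R^d$, so that the examples of one label help to learn the others.

These methods long trailed linear models in accuracy, and the small dimension $d$ was blamed. Guo et al. [13] disputed this explanation. They proved that, for a bounded number of labels per input, dimension $O(\log K)$ allows perfect accuracy. Their experiments identified overfitting as the problem, and their GLaS regularizer reduced it. Still, the gap between training and test accuracy on Amazon-670K only fell from 53.68 to 49.78 points.

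Their diagnosis raises a basic question. *If a low-dimensional embedding with perfect test accuracy exists, can some efficient training procedure turn this fact into better generalization?* We ask it in a favorable setting: the embedding is linear, each input has one label, and no label is noisy or missing. The problem is then solvable in polynomial time, and only the amount of data is at issue.

**Contributions.** Our results are as follows.

1. Under a sparse learning with errors (LWE) assumption, we determine the polynomial-time sample complexity of this problem. It is $(KD)^{1\pm o(1)}$ already for $d=O(\log K)$, against $\tilde O(K+D)$ without a time limit. No polynomial number of labels lets an efficient learner save a polynomial factor over the unconstrained linear model (Theorem 2.3).

2. We give a reduction that turns noisy linear equations into *exactly* realizable classification data. It creates hidden ties among a few labels and breaks them by bets of geometrically growing size.

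3. We give two supporting results. A polynomial gap follows from noisy 3-XOR, even when prediction is by thresholding (Theorem B.1). Unconditionally, small sets of inputs from our main construction are independent of which candidate labels are correct (Proposition C.1).

### 1.1 Related Work

The relevant literature falls into three groups.

**Expressivity of embeddings.** After [13], Weller et al. [22] studied which sets of labels a $d$-dimensional embedding can return. Bangachev et al. [6] determined the dimension needed to represent all sparse label sets with optimal margin. Zhang and Scott [23] bounded the excess risk caused by compressing the labels. These results concern what an embedding can represent. In our setting a perfect embedding is promised to exist.

**Statistical benefits of sharing.** Counting sign patterns shows that low-rank models need few examples [19, 3], and Proposition 2.1 is an instance of this known argument. Other guarantees for shared representations use norm bounds [17] or regular input distributions [20, 10]. Bairaktari et al. [5] gave an efficient algorithm for large-margin tasks that share a few coordinates, and a computational separation for a specially constructed class.

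**Computational lower bounds.** Gaps between statistical and efficient sample complexity were first proved for artificial concept classes [12]. The closest earlier result is that of Daniely, Linial and Shalev-Shwartz [11], for *agnostic* learning of halfspaces over 3-sparse vectors. There, $O(n)$ examples suffice statistically, while the efficient sample complexity lies conditionally between $n^{1.5-\varepsilon}$ and $\tilde O(n^2)$. We borrow their device of running the learner on a finite population larger than its sample.

Hardt et al. [14] proved hardness of matrix completion when the output must have low rank. Barak and Moitra [8] related noisy tensor completion to random XOR. Bangachev, Bresler, Tiegel and Vaikuntanathan [7] reduced sparse LWE to noisy tensor completion, and our passage from modular equations to real low-rank structure is in the spirit of theirs. We know of no earlier gap for realizable low-rank multiclass classification with an unrestricted learner.

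## 2 Discussion on Overfitting in Embedding-Based Methods

Let $P$ be a distribution on $\{0,1\}^D\times[K]$, with $K\ge2$. We call $P$ *$d$-realizable* if there are a linear map $\phi:\mathbb R^D\to\mathbb R^d$ and label embeddings $\mathbf v_1,\dots,\mathbf v_K\in\mathbb R^d$ such that

$$\phi(\mathbf x)^\top\mathbf v_y>\phi(\mathbf x)^\top\mathbf v_{y'}\qquad\text{for all }(\mathbf x,y)\in\operatorname{supp}P\text{ and all }y'\ne y. \tag{1}$$

A *learner* is a possibly randomized algorithm that receives $T$ independent examples from $P$ and the input of one more, and outputs a label. Its *precision@1* is the probability that this label is correct. It is *efficient* if it runs in time polynomial in $K$, $D$ and $T$. Nothing else is required, so it may use deep networks, trees, data augmentation or any regularizer.

### 2.1 What the Embedding Promises

Two standard upper bounds frame the question. They are proved in Appendix D.

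**Proposition 2.1.** *Let $0<\varepsilon<1$. On every $d$-realizable distribution, precision@1 at least $1-\varepsilon$ is achieved by:*

1. *a learner with no time limit, from $O(\varepsilon^{-1}d(K+D)\log(K/\varepsilon))$ examples;*
2. *an efficient learner, from $O(\varepsilon^{-1}KD\log(K/\varepsilon))$ examples.*

The second learner fits one weight vector per label by linear programming. For $K\ge D$ and $d=O(\log K)$, the two bounds are $O(\log^2K)$ and $O(D\log K)$ examples per label.

### 2.2 Hardness Assumption

A *sparse system* has a size parameter $n$, a constant sparsity $k$, a number of equations $M$, a modulus $q$ and a noise distribution $\chi$. Independently draw a uniform index list $I\in([n]^k)^M$, a uniform secret $s=(s_1,\dots,s_k)\in(\mathbb Z_q^n)^k$ and noise $e\sim\chi^M$. Put

$$(A_Is)_j=s_1(I_{j,1})+\dots+s_k(I_{j,k})\pmod q .$$

The system is *pseudorandom* if every polynomial-size circuit family has advantage $o(1/\log n)$ in distinguishing $(I,A_Is+e)$ from $(I,t)$, where $t\in\mathbb Z_q^M$ is uniform.

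**Assumption 2.2 (sparse LWE).** *For every integer $h\ge2$ and every $\kappa\in(0,1)$, there are an even modulus $q$ with $n\le q\le\mathrm{poly}(n)$, and a distribution $\chi$ on integers of absolute value at most $q/n^{4h}$, such that the system with $k=2h$ and $M=\lceil n^{h-\kappa}\rceil$ is pseudorandom.*

A natural choice is $q\approx n^{4h+2}$ with truncated discrete Gaussian noise of width $n$. Sparse LWE was introduced by Jain, Lin and Saha [15]. The version with all nonzero coefficients equal to one is called *binary $k$-LWE* in [7]. Taking one variable from each of $k$ parts is harmless, since a constant fraction of uniformly random $k$-sparse equations have this form.

The assumption says that the problem stays hard, at an inverse-polynomial noise rate, below the usual threshold of $n^{k/2}$ equations. That threshold is supported by low-degree lower bounds over every $\mathbb Z_q$ [7, Appendix A] and by sum-of-squares lower bounds for random XOR [16]. The assumption is not known to follow from ordinary LWE.

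### 2.3 Existence of Distributions on Which Efficient Learners Fail

The following is our main result. Section 3 gives the construction, and Appendix A completes the proof.

**Theorem 2.3.** *Suppose that Assumption 2.2 holds. Fix $\alpha>0$ and $\varepsilon\in(0,1)$, and let $K=\lceil D^\alpha\rceil$. There is a constant $C=C(\alpha,\varepsilon)$ such that, for every efficient learner and all sufficiently large $D$, some distribution $P$ on $\{0,1\}^D\times[K]$ has the following properties:*

1. *$P$ is $d$-realizable with $d\le C\log K$.*
2. *Every input in the support of $P$ has at most $C\log^2D$ nonzero features.*
3. *Given $\lfloor KD^{1-\varepsilon}\rfloor$ examples from $P$, the learner has precision@1 at most $\varepsilon$.*

With Proposition 2.1, this fixes both sample exponents. For embeddings of logarithmic dimension, learning takes $D^{\max(1,\alpha)+o(1)}$ examples at most without a time limit, and $D^{1+\alpha\pm o(1)}$ in polynomial time. The distributions come from one random family that does not depend on the learner.

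The theorem exhibits the overfitting observed in [13] in an extreme form. A small model is perfect, and linear programming fits the training set perfectly. The sample is also large enough to determine an accurate predictor. Nevertheless, no efficient procedure generalizes.

## 3 Constructing the Hard Distributions

Each input will name $R$ candidate labels, one of which is chosen at random as the *winner*. A low-dimensional model must rank the winner first, while the input must look unrelated to the choice of winner.

### 3.1 Hidden Ties

Fix integers $a,b\ge1$ and $R\ge2$, and a constant $0<\kappa\le1/(2R)$. Take the system of Assumption 2.2 with $h=a+b$. Split the $2h$ indices of equation $j$ into three groups, and identify each group with an integer:

$$g_j\in[n^h]\ \text{(the cell)},\qquad y_j\in[n^a]\ \text{(the label index)},\qquad i_j\in[n^b]\ \text{(the feature index)}.$$

Summing the secret entries within each group gives

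$$(A_Is)_j=u(g_j)+\sigma(y_j)+z(i_j). \tag{2}$$

Call a cell *full* if exactly $R$ equations fall in it. Every full cell will give one example.

Let $\omega=\exp(2\pi\sqrt{-1}/q)$ and $c=A_Is+e$. For each equation $j$ in cell $g$,

$$\operatorname{Re}\big(\omega^{-\sigma(y_j)}\cdot\omega^{-z(i_j)}\cdot\omega^{c_j}\big)\approx\cos\theta,\qquad\theta=2\pi u(g)/q. \tag{3}$$

The three factors on the left act as a label embedding, an encoder weight and a feature value. The right side is the same for all $R$ equations in the cell. A model that knows the secret therefore gives the $R$ candidates almost identical scores.

### 3.2 Breaking the Ties

Adding $q/2$ to the winner's value $c_j$ changes its score from $\cos\theta$ to $-\cos\theta$. This is a bet, and it pays off only if $\cos\theta<0$. We cannot inspect $\theta$ before betting, because pseudorandomness does not protect a message that depends on the secret masking it.

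We can, however, play many rounds with independent secrets, and inspect the outcomes of *earlier* rounds. We give round $\ell$ weight $4^\ell$ and bet until the first round in which $\cos\theta\le-\frac12$. As in the gambler's doubling strategy, this win outweighs all previous losses. Later rounds have even larger weights, but they are ties and leave the ranking unchanged. After $O(\log n)$ rounds, every cell has won with high probability.

---

**Algorithm 1** Generating the population

1. Set $L=\lceil\frac52h\ln n\rceil$. Draw $I$, and independent uniform winners $w_g\in[R]$ for all cells $g$.
2. List the equations of each full cell $g$ in increasing order as $j(g,1),\dots,j(g,R)$.
3. For $\ell=1,\dots,L$:
   - Set $\mu^\ell_j=q/2$ if $j=j(g,w_g)$ for a full cell $g$ that has won no earlier round. Otherwise set $\mu_j^\ell=0$.
   - Draw a fresh secret $s^\ell$ and noise $e^\ell$. Set $c^\ell=A_Is^\ell+e^\ell+\mu^\ell$.
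   - Define $u^\ell,\sigma^\ell,z^\ell$ from $s^\ell$ by (2), and put $\theta^\ell_g=2\pi u^\ell(g)/q$. Cell $g$ *wins* round $\ell$ if $\cos\theta^\ell_g\le-\frac12$.
4. For each full cell $g$, output the input $\mathbf x_g$ defined below, with label $(w_g,\,y_{j(g,w_g)})\in[R]\times[n^a]$.

---

**The inputs.** We first describe $\mathbf x_g$ by numerical coordinates. It has a complex coordinate for each $(r,\ell,i)\in[R]\times[L]\times[n^b]$. With $j=j(g,r)$, this coordinate is zero unless $i=i_j$, in which case it is a rounded value $\xi_j^\ell$ satisfying

$$\big|\xi^\ell_j-\omega^{c^\ell_j}\big|\le n^{-4h}.$$

There are $2R+1$ further coordinates: the constant $1$, and the numbers $y_{j(g,r)}$ and $y_{j(g,r)}^2$ for $r\in[R]$.

To make the input binary, split each complex coordinate into two real numbers. Replace each real number by the $O(\log n)$ fixed-point binary digits of its positive and negative parts. The numerical coordinates are linear functions of these digits. The result has $O(n^b\log^2n)$ binary features, of which $O(\log^2n)$ are nonzero. All inputs are efficiently computable from $(I,c^1,\dots,c^L)$ alone.

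### 3.3 Hiding the Winners

The bets of each round depend only on earlier rounds. The standard hybrid argument for acyclic key dependence therefore applies (compare [1]).

**Lemma 3.1.** *Consider a pseudorandom sparse system with index list $I$, and let $w$ be an independent random string of polynomial length. Let $(s^\ell,e^\ell)$, for $\ell\le L=O(\log n)$, be independent secrets and noise vectors. Suppose that each $\mu^\ell\in\mathbb Z_q^M$ is computable in polynomial time from $I$, $w$ and $(s^m,e^m)_{m<\ell}$. Put $c^\ell=A_Is^\ell+e^\ell+\mu^\ell$. Then polynomial-size circuits have advantage $o(1)$ in distinguishing $(I,w,c^1,\dots,c^L)$ from $(I,w,t^1,\dots,t^L)$, where the $t^\ell$ are independent and uniform.*

*Proof.* Let $H_\ell$ be the distribution of $(I,w,c^1,\dots,c^\ell,t^{\ell+1},\dots,t^L)$. A circuit that separates $H_L$ from $H_0$ with advantage $\eta$ separates some $H_\ell$ from $H_{\ell-1}$ with advantage at least $\eta/L$.

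Given a challenge $(I,t)$, draw $w$ and the first $\ell-1$ secrets and noise vectors. Compute $c^1,\dots,c^{\ell-1}$ and $\mu^\ell$. Use $t+\mu^\ell$ in round $\ell$ and uniform vectors in later rounds. If $t=A_Is+e$, the result has law $H_\ell$. If $t$ is uniform, it has law $H_{\ell-1}$. The auxiliary randomness is independent of the challenge, so by averaging it can be fixed in the circuit. Hence $\eta/L=o(1/\log n)$, and $\eta=o(1)$. $\square$

## 4 Conclusions

Under sparse LWE, the existence of a perfect low-dimensional embedding gives efficient learners no polynomial saving in data. Some of the overfitting of embedding-based classifiers can thus be computational in origin, and beyond the reach of any efficient regularizer.

The result is conditional and worst-case, and it makes no claim about particular benchmarks. Our embeddings have inverse-polynomial normalized margins, so the theorem does not cover the constant margins constructed in [13]. It shows that a guarantee of improved generalization for efficient training must use something beyond low dimension, such as a large margin or regular inputs. We leave open whether the tight bound holds for constant $d$, and whether it follows from ordinary LWE.

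# Supplementary Material

## A Existence of Distributions on Which Efficient Learners Fail

Keep the notation of Section 3. Let $P$ be the law of the example obtained from a uniformly random full cell, and put $N_0=n^{h-R\kappa}/(2\,R!)$. Asymptotics are in $n$, with $a,b,R,\kappa$ fixed.

**Theorem A.1.** *The output of Algorithm 1 has the following properties:*

1. *With probability $1-o(1)$, there are at least $N_0$ full cells.*
2. *With probability $1-o(1)$, $P$ is $d$-realizable with $d=2RL+2R+1$. This remains true if unused labels and features are added.*
3. *Suppose that the sparse system is pseudorandom. Then any learner that runs in time $\mathrm{poly}(n)$ and receives $T=o(N_0)$ examples has precision@1 at most $1/R+o(1)$, on average over $P$. Here populations with fewer than $N_0$ full cells count as precision zero.*

*Proof.* **Item 1.** The number $N$ of full cells has mean

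$$n^h\binom MR n^{-hR}(1-n^{-h})^{M-R}=(2+o(1))N_0 .$$

Changing the indices of one equation changes $N$ by at most 2. By McDiarmid's inequality, $\Pr[N<N_0]\le\exp(-\Omega(N_0^2/M))$. Since $h\ge2$ and $R\kappa\le\frac12$, we have $N_0^2/M=\Omega(n)$.

**Item 2.** Fix $I$ and a cell $g$. The values $u^1(g),\dots,u^L(g)$ are independent and uniform in $\mathbb Z_q$. The cell wins round $\ell$ exactly when $u^\ell(g)\in[q/3,2q/3]$. For large $n$, this has probability at least $\frac13-\frac1q\ge0.33$. We have $0.67^L\le n^{-h}$, and there are at most $M=o(n^h)$ full cells. So with probability $1-o(1)$, every full cell wins some round. Assume that this happens.

Define the embedding on the numerical coordinates by

$$\phi_{r,\ell}(\mathbf x)=\sum_{i\in[n^b]}\omega^{-z^\ell(i)}\,x_{r,\ell,i}\in\mathbb C,\qquad r\in[R],\ \ell\in[L],$$

and let it copy the $2R+1$ further coordinates. Identifying $\mathbb C$ with $\mathbb R^2$, this is a real linear map from the binary features to $\mathbb R^d$.

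Put $\Lambda=3\cdot4^{L+1}$. On input $\mathbf x_g$, give the label $(r,y)$ the score

$$S_g(r,y)=\sum_{\ell=1}^L4^\ell\operatorname{Re}\big(\omega^{-\sigma^\ell(y)}\phi_{r,\ell}(\mathbf x_g)\big)-\Lambda\,(y-y_{j(g,r)})^2. \tag{4}$$

After expanding the square, (4) is a linear function of $\phi(\mathbf x_g)$ whose coefficients do not depend on $g$. These coefficients form $\mathbf v_{(r,y)}$. Unused labels receive the constant score $-\Lambda$.

The sum in (4) has absolute value at most $2\sum_\ell4^\ell\le4^{L+1}$. Hence each candidate $(r,y_{j(g,r)})$ scores at least $-4^{L+1}$, and every other label scores at most $-2\cdot4^{L+1}$. It remains to compare the candidates.

For $j=j(g,r)$, equation (2) gives

$$c^\ell_j-\sigma^\ell(y_j)-z^\ell(i_j)=u^\ell(g)+\mu^\ell_j+e^\ell_j .$$

The noise changes the corresponding power of $\omega$ by at most $2\pi n^{-4h}$, and rounding adds at most $n^{-4h}$. Also $\omega^{\mu^\ell_j}=\pm1$ and $4^L\le4n^{3.5h}$. Therefore, uniformly in $g$ and $r$,

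$$\Big|S_g(r,y_j)-\sum_{\ell=1}^L4^\ell\,\omega^{\mu_j^\ell}\cos\theta_g^\ell\Big|\le8n^{-4h}\sum_{\ell=1}^L4^\ell=o(1). \tag{5}$$

Let $\ell^*$ be the first round won by $g$. For the winner, $\omega^{\mu^\ell_j}$ equals $-1$ when $\ell\le\ell^*$ and $+1$ afterwards. For every other candidate it always equals $+1$. By (5), the winner leads each other candidate by at least

$$-2\sum_{\ell\le\ell^*}4^\ell\cos\theta_g^\ell-o(1)\ \ge\ 4^{\ell^*}-2\sum_{\ell<\ell^*}4^\ell-o(1)\ \ge\ \frac{4^{\ell^*}}3-o(1)\ \ge\ 1$$

for large $n$. This proves (1).

**Item 3.** Consider the following test on $(I,w,c^1,\dots,c^L)$. Reject if there are fewer than $N_0$ full cells. Otherwise build the examples as in step 4 of Algorithm 1, and draw independent uniform full cells $g_0,g_1,\dots,g_T$. Give the learner the examples of $g_1,\dots,g_T$ and the input of $g_0$. Accept if it returns the label of $g_0$.

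The test runs in polynomial time. On the real distribution, its acceptance probability is the average precision in the statement.

Now replace $c^1,\dots,c^L$ by independent uniform vectors. All inputs are then independent of $w$. If $g_0\notin\{g_1,\dots,g_T\}$, the winner $w_{g_0}$ is uniform on $[R]$ given everything the learner sees. A correct label must have first coordinate $w_{g_0}$. So the test accepts with probability at most $1/R+T/N_0$.

The vectors $\mu^\ell$ of Algorithm 1 satisfy the hypothesis of Lemma 3.1. The two acceptance probabilities therefore differ by $o(1)$. $\square$

*Proof of Theorem 2.3.* Choose an integer $p>\max(3/\varepsilon,1/\alpha)$, and set

$$n=\lfloor D^{1/p}\rfloor,\qquad a=\lceil\alpha p\rceil-1,\qquad b=p-1,\qquad R=\lceil2/\varepsilon\rceil,\qquad\kappa=\frac1{2R}.$$

Then $a,b\ge1$, $a/p<\alpha$ and $b/p<1$. For large $D$, the construction uses $Rn^a\le K$ labels and $O(n^b\log^2n)\le D$ features. We pad it with unused ones. Its embedding dimension is $O(\log K)$, and its inputs have $O(\log^2D)$ nonzero features.

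Since $h=a+b\ge(1+\alpha)p-2$ and $R\kappa=\frac12$,

$$N_0=\Omega\big(D^{1+\alpha-5/(2p)}\big),\qquad\text{so}\qquad KD^{1-\varepsilon}\le2D^{1+\alpha-\varepsilon}=o(N_0).$$

By Theorem A.1, the learner's average precision is at most $\varepsilon/2+o(1)$. This remains true after conditioning on the events in items 1 and 2, which have probability $1-o(1)$. For large $D$, some distribution satisfying both events has precision at most $\varepsilon$. $\square$

For $K=D$, only the case $k=4$ of Assumption 2.2 is needed. Take $a=b=1$, $n=\lfloor D/\log^3D\rfloor$ and $\kappa=\varepsilon/(2R)$ in the same argument.

## B A Polynomial Gap from Noisy 3-XOR

The betting argument also works with an older kind of assumption, at the cost of a smaller exponent. Noisy 3-XOR was proposed as a source of hardness in [2]. It was used in [4], in search form, with $n^{1.4}$ equations and noise rate $n^{-0.2}$. We use the decision form.

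**Theorem B.1.** *Let $0<\varepsilon<\delta<\frac12$. Suppose that the sparse system with $k=3$, $q=2$, $M=\lceil n^{1+\delta}\rceil$ and Bernoulli$(n^{-\delta})$ noise is pseudorandom. Then for every efficient learner and all sufficiently large $K=D$, some distribution $P$ on $\{0,1\}^D\times[K]$ has the following properties:*

1. *$P$ is $O(\log K)$-realizable, by a model that gives the true label a positive score and all other labels negative scores.*
2. *Given $\lfloor KD^{\delta-\varepsilon}\rfloor$ examples, the learner has precision@1 at most $\frac12+\varepsilon$.*

*Proof.* Let $n=\lfloor D/\log^2D\rfloor$ and $L=\lceil32\ln n\rceil$. Write the indices of equation $j$ as $(g_j,y_j,i_j)\in[n]^3$, and draw independent uniform signs $w_j$. In round $\ell$, using a fresh secret and fresh noise, set

$$c_j^\ell=u^\ell(g_j)+\sigma^\ell(y_j)+z^\ell(i_j)+e_j^\ell+\mu_j^\ell\pmod 2 .$$

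Let $\gamma^\ell_y=1$ if $e_j^\ell=0$ for every $j$ with $y_j=y$, and let $\gamma^\ell_y=0$ otherwise. Equation $j$ *wins* round $\ell$ if $\gamma^\ell_{y_j}=1$ and $(-1)^{u^\ell(g_j)}=w_j$. We set $\mu_j^\ell=1$ exactly when $j$ has won no earlier round.

By a Chernoff bound, with probability $1-o(1)$ every $y$ occurs in at most $2n^\delta$ equations. Given such an index list and $w$, a fixed equation wins the rounds independently, each with probability at least

$$\tfrac12(1-n^{-\delta})^{2n^\delta}\ge\tfrac1{16}$$

for large $n$. Since $(15/16)^L\le n^{-2}$, every equation wins some round with probability $1-o(1)$.

Equation $j$ gives one example, with label $(w_j,y_j)\in\{\pm1\}\times[n]$. Its input consists of:

- the indicator vector of $g_j$;
- for each $\ell$, the indicator vector of $i_j$ multiplied by $(-1)^{c_j^\ell}$;
- the numbers $1$, $y_j$ and $y_j^2$.

In binary form, this uses $O(n\log n)\le D$ features. Let $P$ be uniform over the $M$ examples. Give the label $(\beta,y)$ the score

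$$\beta\sum_{\ell=1}^L2^\ell\gamma_y^\ell\Big[(-1)^{u^\ell(g_j)}-(-1)^{\sigma^\ell(y)}(-1)^{z^\ell(i_j)+c_j^\ell}\Big]-2^{L+3}(y-y_j)^2,$$

and give unused labels the score $-1$. The $2L+3$ quantities $(-1)^{u^\ell(g_j)}$, $(-1)^{z^\ell(i_j)+c^\ell_j}$, $1$, $y_j$ and $y_j^2$ are linear in the input. They form $\phi$, and every score is linear in them.

The sum over $\ell$ has absolute value less than $2^{L+2}$, so all labels with $y\ne y_j$ score negatively. Now let $y=y_j$. In any round with $\gamma_y^\ell=1$, the bracket equals $2\mu_j^\ell(-1)^{u^\ell(g_j)}$. If $\ell^*$ is the first round won by $j$, all later terms vanish. The true label then scores at least

$$2\Big(2^{\ell^*}-\sum_{1\le\ell<\ell^*}2^\ell\Big)=4,$$

and the label $(-w_j,y_j)$ scores at most $-4$. This proves item 1.

Lemma 3.1 applies to these $\mu^\ell$. The test in the proof of Theorem A.1, with equations in place of full cells, bounds the average precision by $\frac12+T/M+o(1)$. Here $T\le D^{1+\delta-\varepsilon}=o(M)$. Conditioning on realizability proves item 2. $\square$

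## C Unconditional Independence of Small Sets of Examples

The next statement uses no hardness assumption. Its proof is a standard expansion argument.

**Proposition C.1.** *With probability $1-o(1)$ over $I$ in Algorithm 1, the following holds. Conditionally on $I$, the inputs of any $n^{\kappa/h}/R$ or fewer full cells are jointly independent of the winners $w$.*

*Proof.* Call a set of $t$ equations *closed* if no secret variable occurs in exactly one of them. A closed set uses at most $t/2$ distinct indices in each of the $2h$ parts. For a fixed set and one part, this has probability at most

$$\binom n{\lfloor t/2\rfloor}\Big(\frac t{2n}\Big)^t\le\Big(\frac{\mathrm et}{2n}\Big)^{t/2}.$$

For $t\le n^{\kappa/h}$, the expected number of closed sets of size $t$ is thus at most

$$\Big(\frac{\mathrm eM}t\Big)^t\Big(\frac{\mathrm et}{2n}\Big)^{ht}\le\big(O(n^{-\kappa/h})\big)^t .$$

Summing over $t\ge1$ gives $o(1)$.

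Suppose that there is no such closed set, and let $J$ be any set of at most $n^{\kappa/h}$ equations. Repeatedly remove from $J$ an equation containing a variable that occurs in no other remaining equation. This shows that the coordinates of $A_Is$ in $J$ are jointly uniform.

The secret $s^\ell$ is independent of $w$, of $e^\ell$ and of all earlier rounds. Hence the restriction of $c^\ell$ to $J$ is uniform given $w$ and the earlier rounds. The restrictions of $c^1,\dots,c^L$ to $J$ are therefore jointly independent of $w$. Take $J$ to be the equations of the chosen cells. $\square$

Consequently, consider a score that is a sum of terms, each depending on the test input and at most $n^{\kappa/h}/R-1$ fixed training examples. Over the random population, this score is uncorrelated with the winner of an unseen test cell. This covers low-degree polynomial estimators, though not nonlinear functions of them.

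## D Proof of Proposition 2.1

We use two published facts.

- For $m\ge p$, any $m$ real polynomials of degree at most 2 in $p$ variables take at most $(C_0m/p)^p$ sign patterns in $\{-,0,+\}^m$, where $C_0$ is an absolute constant [21, 18].
- Suppose that a class of predictors has at most $\Pi$ error patterns on any $2T$ examples, and that $T\ge8/\eta$. Then the probability that some member with error above $\eta$ makes no error on $T$ independent examples is at most $2\Pi\,2^{-\eta T/2}$ [9].

Consider either the embedding models, with $p=d(K+D)$ parameters, or all linear models, with $p=KD$. Count ties as errors. Correctness on one example is determined by the signs of $K-1$ polynomials of degree at most 2 in the parameters. Thus $\Pi\le(2C_0TK/p)^p$ for $T\ge p$.

Take $\eta=\varepsilon/2$ and $T=\lceil C_1\varepsilon^{-1}p\log(K/\varepsilon)\rceil$. For a sufficiently large absolute constant $C_1$, we have $2\Pi\,2^{-\eta T/2}\le\varepsilon/2$. So any learner that returns a consistent member of the class has precision@1 at least $1-\varepsilon$.

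By realizability, both classes contain a consistent member. For the second class, one is found in polynomial time by solving the linear inequalities $(\mathbf w_y-\mathbf w_{y'})^\top\mathbf x\ge1$, over all training examples $(\mathbf x,y)$ and all $y'\ne y$. $\square$
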